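# The exact rate of Kronecker product approximation for linear systems with tensor product structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the inverse of a high-dimensional Kronecker sum can be approximated by sums of Kronecker products. Let $A$ be any non-scalar complex matrix whose field of values $W(A)$ avoids the origin, and form the Kronecker sum of $d$ copies of $A$. As $n\to\infty$ with $n=o(d)$, the best approximate inverse with $n$ terms has residual norm $\rho^{n+o(n)}$, where $\rho$ is the Zolotarev rate of the pair $W(A),-W(A)$. Tensor trains of rank $n$ have the same rate. The upper bound holds in every dimension and extends to unequal coefficients. It comes from the exact rate of best approximation of $1/z$ by exponential sums, which we find for every compact convex set that avoids the origin.

**Key words.** Kronecker sum, canonical rank, field of values, exponential sums, Zolotarev numbers, Galerkin projection.

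**AMS subject classifications.** 15A69, 30E10, 41A25, 65F10.

## 1 Introduction

The Sylvester equation $A_1X+XA_2^T=C$ is the case $d=2$ of the linear system

$$
\mathcal Ax=c,\qquad \mathcal A=\sum_{\mu=1}^d I\otimes\cdots\otimes I\otimes A_\mu\otimes I\otimes\cdots\otimes I, \tag{1}
$$

with square complex matrices $A_\mu$. The field of values of $\mathcal A$ is the convex set $W(\mathcal A)=W(A_1)+\dots+W(A_d)$. We assume that it does not contain $0$.

For $d=2$, low-rank approximation of the solution is controlled by Zolotarev numbers [1, 3]. For general $d$, Beckermann, Kressner and Tobler [2] bound the residual of Galerkin projection onto tensor products of rational Krylov subspaces in terms of fields of values. Shi and Townsend [17] use Zolotarev numbers to bound Tucker and tensor train ranks for normal coefficients. Both analyses split the $d$ directions into two groups.

Such splittings give no useful upper bound for the canonical rank, which is what the method of [2, 13] needs when $d$ is large. Its projected system has exponential size, and is solved by replacing $1/z$ with an exponential sum:

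$$
s(z)=\sum_{j=1}^n\omega_je^{-\tau_jz},\qquad s(\mathcal A)=\sum_{j=1}^n\omega_j\,e^{-\tau_jA_d}\otimes\cdots\otimes e^{-\tau_jA_1}. \tag{2}
$$

Grasedyck [11] obtained errors of order $e^{-c\sqrt n}$ in this way, also for complex spectra. On positive intervals, Braess and Hackbusch [6, 7] proved geometric convergence with a rate of Zolotarev type. Numerical constructions are given in [4].

This leaves two questions for non-Hermitian problems. What is the best rate attainable with $n$ Kronecker products? And does the field of values describe the actual difficulty of the problem, or only the reach of the proofs? We answer both in terms of the number $\rho(E)$ for which the complement of $E\cup(-E)$ in the Riemann sphere is conformally equivalent to the annulus $\rho(E)<|w|<1$.

* On every compact convex set $E\not\ni0$ with more than one point, the best approximation of $1/z$ by $n$ exponentials has error $\rho(E)^{n+o(n)}$ (Theorem 3.5). Hence, in the worst case over all systems with $W(\mathcal A)\subset E$ and a right-hand side of rank one, canonical rank in any dimension is asymptotically no larger than matrix rank for $d=2$ (Corollary 5.1).
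* Let $A_\mu=A$ for all $\mu$, where $A$ is any non-scalar matrix with $0\notin W(A)$. For $n\to\infty$ and $n=o(d)$, the best approximation of $\mathcal A^{-1}$ by $n$ Kronecker products has the exact rate $\rho(W(A))$ (Theorem 4.2). In this range the rate depends on $A$ only through its field of values.

To our knowledge, neither exact rate was known for general complex $E$. The proof of the first uses the classical link between quadrature and rational approximation of Cauchy transforms, see [12], and a theorem of Gonchar and Rakhmanov [10]. The new step is the construction of the quadrature weight from a Legendre transform of the condenser potential. Convexity then yields the curve in the complex plane along which the exponents accumulate.

Section 2 fixes notation and proves a lower bound. Section 3 constructs the exponential sums, and gives a non-asymptotic bound with positive coefficients for sets symmetric about the real axis. Section 4 treats Kronecker sums, and Section 5 returns to linear systems and Galerkin projection.

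## 2 Exponential sums and the Zolotarev rate

We call $E\subset\mathbb C$ *admissible* if it is compact and convex, has more than one point, and does not contain $0$. Put

$$
\alpha=\min_{z\in E}|z|,\qquad \beta=\max_{z\in E}|z|,\qquad \kappa=\beta/\alpha .
$$

By convexity, $|z+w|\ge2\alpha$ for $z,w\in E$. Hence $D=\overline{\mathbb C}\setminus(E\cup(-E))$ is doubly connected. We write $\rho=\rho(E)=e^{-2\gamma}$ with $\gamma>0$. This number is the limit of the $n$th roots of the Zolotarev numbers of $E$ and $-E$ [9].

We use the following standard facts on condensers; see [16] for background. There is a probability measure $\sigma$ on $\partial E$ such that the odd function

$$
g(z)=\int\log\left|\frac{z+w}{z-w}\right|\,d\sigma(w) \tag{3}
$$

is continuous, equals $\pm\gamma$ on $\pm E$, and satisfies $|g|\le\gamma$. The number $\rho(E)$ is invariant under scaling of $E$ and is continuous on admissible sets in the Hausdorff metric.

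The quantity to be studied is

$$
e_n(E)=\inf_s\max_{z\in E}|1-zs(z)|,
$$

where $s$ ranges over the sums (2) with complex $\omega_j,\tau_j$. It is scale invariant and increases with $E$. A lower bound follows from a classical argument with Fekete points.

**Proposition 2.1.** *Let $E$ be admissible. There are $z_0,\dots,z_n\in E$ such that the matrix $K=\big(2/(z_i+z_j)\big)_{i,j=0}^n$ satisfies*

$$
\|K-Y\|_2\ge\frac{\rho^n}{(n+1)\beta\kappa}\qquad\text{whenever }\operatorname{rank}Y\le n .
$$

*Moreover, $e_n(E)\ge\rho^n/\big((n+1)^2\kappa^2\big)$.*

*Proof.* Choose the points to maximize $\prod_{i<j}|z_i-z_j|/|z_i+z_j|$, and let $B_i(z)=\prod_{l\ne i}(z-z_l)/(z+z_l)$. By (3),

$$
|B_i(z_i)|=\max_E|B_i|\ge\exp\int\log|B_i|\,d\sigma=e^{-n\gamma}.
$$

The inverse of the Cauchy matrix $K$ has the entries

$$
(K^{-1})_{ij}=\frac{2z_iz_j}{(z_i+z_j)B_i(z_i)B_j(z_j)} .
$$

Their moduli are at most $\beta\kappa\rho^{-n}$, which gives the first claim. For a sum (2), the matrix $Y_{ij}=s((z_i+z_j)/2)$ has rank at most $n$. The entries of $K-Y$ are bounded by $\alpha^{-1}\max_E|1-zs(z)|$, which gives the second claim. □

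## 3 Exponential sums with the optimal rate

We call an admissible set *smooth* if its boundary is an analytic Jordan curve of positive curvature. Every admissible set is a Hausdorff limit of smooth sets containing it: replace its support function by a Fejér mean plus a small positive constant. This operation preserves symmetry about the real axis.

In the next three propositions, $E$ is smooth. On $D$ we consider the even analytic function

$$
T(z)=2\partial_zg(z)=\int\Big(\frac1{z+w}-\frac1{z-w}\Big)d\sigma(w).
$$

The mean $m_1=\int w\,d\sigma(w)$ belongs to $E$ and is therefore nonzero. At infinity,

$$
g(z)=\operatorname{Re}\big(2m_1z^{-1}+O(z^{-3})\big),\qquad T(z)=-2m_1z^{-2}+O(z^{-4}). \tag{4}
$$

**Proposition 3.1.** *The curve $T(\partial E)$ is a smooth graph in polar coordinates and bounds a domain $\Omega\ni0$. The map $T:D\to\Omega$ is a two-sheeted covering with fibres $\{\zeta,-\zeta\}$, branched only at $0$ and $\infty$. Furthermore,*

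$$
\min_{z\in E}\operatorname{Re}\big(zT(\zeta)\big)=\operatorname{Re}\big(\zeta T(\zeta)\big),\qquad \zeta\in\partial E. \tag{5}
$$

*Proof.* By reflection, $T$ extends analytically across $\partial D$. By Hopf's lemma, $\overline{T}=\nabla g$ is a positive multiple of the inner normal of $E$ on $\partial E$. This gives (5). Since the curvature is positive, $\arg T$ has a positive derivative when $\partial E$ is traversed clockwise, and it increases by $2\pi$ in total.

Thus each of the two components of the positively oriented boundary $\partial D$ is mapped once around $\partial\Omega$. By the argument principle, $T$ takes every value in $\Omega$ exactly twice in $D$, and no value outside $\overline\Omega$. Values on $\partial\Omega$ are excluded because $T$ is open. The description of the fibres follows since $T$ is even. □

Put $t_*=T(0)$, so that $t_*\ne0$, and define the Legendre transform

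$$
\Lambda(\zeta)=g(\zeta)-\operatorname{Re}\big(\zeta T(\zeta)\big).
$$

It is odd and harmonic on $D$, and $2\partial_\zeta\Lambda=-\zeta T'(\zeta)$. By Proposition 3.1 and (4), its only critical point in $\overline D$ is $0$. There it behaves like $\operatorname{Re}(c\zeta^3)$ with $c\neq0$. The following result is the main geometric step.

**Proposition 3.2.** *There is a Jordan curve $J=-J$ in $D$, passing through $0$ and $\infty$, on which $\Lambda=0$.*

*Proof.* The zero set of $\Lambda$ in $D\setminus\{0\}$ is a one-dimensional manifold. Let $J_0$ be its component through $\infty$. The map $\zeta\mapsto-\zeta$ reverses the orientation of $J_0$ and has only one fixed point on it, so $J_0$ is not a closed curve. Hence $J_0\setminus\{\infty\}$ consists of two arcs $\pm J_+$. Either both tend to $0$, and we are done, or they accumulate on $\partial D$. Suppose, after a change of sign if necessary, that $J_+$ accumulates at $\zeta_0\in\partial E$.

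For $\zeta\in J_+$, define

$$
u_\zeta(z)=\operatorname{Re}\big(zT(\zeta)\big)-g(z),\qquad z\in\mathbb C .
$$

This function is odd, continuous, and superharmonic off $E$. It has nondegenerate saddle points at $\pm\zeta$, both with value $0$. From each saddle, two short opposite segments leave in the directions of steepest descent. We call them descent segments.

*Step 1. The set $\{u_\zeta<0\}$ has exactly two components: a bounded one, $O_\zeta$, which meets $E$, and an unbounded one, which does not.*

Every bounded component meets $E$, by the minimum principle. At most one component meets $E$, because $E\cap\{u_\zeta<0\}$ is the intersection of $E$ with a half-plane. Exactly one component is unbounded, because near infinity $u_\zeta$ is the real part of a function with a simple pole there.

It remains to show that $\{u_\zeta<0\}$ is disconnected. Otherwise the two descent segments at $\zeta$ could be completed to a Jordan curve on which $u_\zeta\le0$. This curve separates the two directions of ascent, so $\{u_\zeta>0\}$ would be disconnected. That contradicts the oddness of $u_\zeta$.

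*Step 2. For $\zeta\in J_+$ near infinity, a descent segment at $-\zeta$ lies in $O_\zeta$.*

From (4) and $u_\zeta(\zeta)=0$ we obtain, for one choice of sign,

$$
\frac{|\zeta|}{2|m_1|}\,u_\zeta(\zeta w)=\pm\operatorname{Im}(w+w^{-1})+O(|\zeta|^{-2}).
$$

This holds with all derivatives on compact subsets of $w\ne0$. On the circle $|w\mp i|^2=2$, the main term equals $2(\operatorname{Im}w)^2/|w|^2$. It is positive there except for nondegenerate double zeros at $w=1$ and $w=-1$.

The left-hand side vanishes at these two points together with its gradient. For large $|\zeta|$ it is therefore nonnegative on the circle, with a positive second tangential derivative at $w=-1$. So one descent segment at $w=-1$ enters the interior of the circle, and its component is bounded.

*Step 3. The conclusion of Step 2 holds for all $\zeta\in J_+$.*

The descent segments can be chosen to depend continuously on $\zeta$. By Step 1, each of them can be joined within $\{u_\zeta<0\}$ to exactly one of the sets $E$ and $\{z:\operatorname{Re}(zT(\zeta))<-\gamma\}$. Either alternative is certified by a compact path from the tip of the segment, and persists under small changes of $\zeta$. Since $J_+$ is connected, the alternative does not change along $J_+$.

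*Step 4.* Let $\zeta\to\zeta_0$ along a sequence in $J_+$. The minimum principle and (5) give

$$
0>\inf_{O_\zeta}u_\zeta\ge\min_Eu_\zeta\longrightarrow-\Lambda(\zeta_0)=0. \tag{6}
$$

Fix a Jordan curve in $D\cap\mathbb C$ that separates $E$ from $-E$. The connected set $O_\zeta$ meets $E$, and by Step 3 its closure contains $-\zeta$, which approaches $-E$. So $O_\zeta$ eventually contains a point of this curve.

On a fixed compact neighbourhood of the curve in $D$, the quantity $|\nabla u_\zeta(z)|=|T(\zeta)-T(z)|$ stays bounded away from zero, because $T(\zeta_0)\in\partial\Omega$. Following the negative gradient from that point, we remain in $O_\zeta$ and decrease $u_\zeta$ by a fixed amount. This contradicts (6). □

The image $\Sigma=T(J)$ is an analytic arc in $\Omega$ from $0$ to $t_*$. Since $D\setminus J$ is disconnected, the covering is trivial over $\Omega\setminus\Sigma$. Let $\zeta(t)$ be the branch of $T^{-1}$ on $\overline\Omega\setminus\Sigma$ that maps $\partial\Omega$ to $\partial E$. We define a continuous function on $\overline\Omega$ by

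$$
L(t)=\Lambda(\zeta(t))\ \text{ off }\Sigma,\qquad L=0\ \text{ on }\Sigma .
$$

In $\Omega\setminus\Sigma$ it is harmonic, with $2\partial_tL=-\zeta(t)$.

**Proposition 3.3.** *The function $L$ has the following properties.*

*(a) Its normal derivatives on the two sides of $\Sigma$, taken away from $\Sigma$, agree. Moreover, $\Delta L=2\pi\lambda$ in $\Omega$, where $d\lambda=\pi^{-1}|\zeta(t)|\,|dt|$ is a probability measure on $\Sigma$.*

*(b) $L(t)+\operatorname{Re}(zt)\ge\gamma$ for all $t\in\partial\Omega$ and $z\in E$.*

*(c) The arc $\Sigma$ extends to a piecewise analytic Jordan arc $\Gamma\subset\Omega$ from $0$ to a point $t_1$, such that $L\le0$ on $\Gamma$ and $\operatorname{Re}(zt_1)\ge\gamma$ for all $z\in E$.*

*Proof.* (a) The two boundary values of $\zeta(t)$ on $\Sigma$ are opposite. Hence the two normal derivatives agree. They equal $\pm|\zeta(t)|$, with a sign that is constant along $\Sigma$. The endpoints carry no mass, because $\zeta(t)=O(|t|^{-1/2})$. The total flux of $L$ is

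$$
-\operatorname{Im}\oint_{\partial\Omega}\zeta\,dt=\operatorname{Im}\oint T(\zeta)\,d\zeta=2\pi,
$$

where the second contour surrounds $E$ clockwise. So the sign is positive and $\lambda$ has mass one.

(b) By (5), $L(t)=\gamma-\min_{z\in E}\operatorname{Re}(zt)$ on $\partial\Omega$.

(c) Near $\zeta=0$, each side of $J$ contains three sectors in which $\Lambda$ has alternating signs. On the side containing $E$, follow a curve of steepest descent from $0$. It cannot return to $J$ and meets no critical point, so it reaches $\partial E$. Its image under $T$ ends at a point $t\in\partial\Omega$ with $L(t)<0$, that is, with $\min_E\operatorname{Re}(zt)>\gamma$. Take $t_1$ on this image, shortly before its end. □

We need the following case of a theorem of Gonchar and Rakhmanov [10, §3]; see also [15]. We write $U^\lambda(t)=-\int\log|t-x|\,d\lambda(x)$.

**Theorem 3.4** (Gonchar and Rakhmanov). *Let $\Gamma$ be a piecewise analytic Jordan arc in a domain in which $\Phi$ is analytic. Let $\lambda$ be a probability measure whose support is an analytic subarc $\Sigma$. Suppose that $U^\lambda+\operatorname{Re}\Phi$ vanishes on $\Sigma$, is nonnegative on $\Gamma$, and has equal normal derivatives on the two sides of $\Sigma$ at its interior points. If nonzero polynomials $p_n$ of degree at most $n$ satisfy*

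$$
\int_\Gamma p_n(x)\,x^j\,e^{-2n\Phi(x)}\,dx=0,\qquad j=0,\dots,n-1, \tag{7}
$$

*then their zero counting measures, divided by $n$, converge weakly to $\lambda$.*

We can now prove the first main result.

**Theorem 3.5.** *For every admissible set $E$,*

$$
\lim_{n\to\infty}e_n(E)^{1/n}=\rho(E).
$$

*Proof.* By Proposition 2.1, only the upper estimate is needed. By monotonicity of $e_n$ and continuity of $\rho$, we may assume that $E$ is smooth. By Proposition 3.3(a), there is an analytic function $\Phi$ on $\Omega$ with

$$
U^\lambda+\operatorname{Re}\Phi=-L .
$$

Thus Theorem 3.4 applies. Let $p_n\ne0$ solve the $n$ homogeneous equations (7), and put

$$
F(t)=\int_\Gamma\frac{e^{-2n\Phi(x)}}{t-x}\,dx,\qquad R(t)=\frac1{p_n(t)}\int_\Gamma\frac{p_n(t)-p_n(x)}{t-x}\,e^{-2n\Phi(x)}dx .
$$

The function $R$ is rational with at most $n$ poles. By (7),

$$
F(t)-R(t)=\frac1{p_n(t)^2}\int_\Gamma\frac{p_n(x)^2e^{-2n\Phi(x)}}{t-x}\,dx .
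$$

Choose $\delta>0$ with $\Gamma\subset(1-3\delta)\Omega$. For $1-2\delta\le r\le1-\delta$, let $C_r=r\,\partial\Omega$. If $p_n$ has no zero on $C_r$, define

$$
s(z)=\frac n{\pi i}\oint_{C_r}e^{2n(\Phi(t)-zt)}R(t)\,dt .
$$

By the residue theorem, $s(z)=\sum_jP_j(z)e^{-\tau_jz}$ with polynomials $P_j$ and $\sum_j(1+\deg P_j)\le n$. Difference quotients in $\tau_j$ show that $s$ is a uniform limit on $E$ of sums (2). Hence $e_n(E)\le\beta\max_E|1/z-s(z)|$.

With $F$ in place of $R$, the contour integral equals $2n\int_\Gamma e^{-2nzx}dx=(1-e^{-2nzt_1})/z$. Therefore

$$
\frac1z-s(z)=\frac{e^{-2nzt_1}}z+\frac n{\pi i}\oint_{C_r}\int_\Gamma\frac{p_n(x)^2}{p_n(t)^2}\,\frac{e^{2n(\Phi(t)-\Phi(x)-zt)}}{t-x}\,dx\,dt. \tag{8}
$$

By Proposition 3.3(c), the first term has modulus at most $\rho^n/\alpha$ on $E$.

For the second term, write $p_n=p_n^{\rm in}p_n^{\rm out}$, where $p_n^{\rm in}$ is monic and carries the zeros in $(1-3\delta)\overline\Omega$. By Theorem 3.4, $\deg p_n^{\rm out}=o(n)$. Weak convergence and the principle of descent [16, Theorem I.6.8] give, uniformly for $t\in\bigcup_rC_r$ and $x\in\Gamma$,

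$$
|p_n^{\rm in}(t)e^{-n\Phi(t)}|=e^{nL(t)+o(n)},\qquad |p_n^{\rm in}(x)e^{-n\Phi(x)}|\le e^{o(n)} .
$$

The remaining zeros are handled by the choice of $r$. The gauge $N(a)=\inf\{r>0:a\in r\Omega\}$ is Lipschitz continuous by Proposition 3.1. So there is a constant $C$ such that

$$
\left|\frac{x-a}{t-a}\right|\le1+\frac{C}{|N(a)-r|},\qquad a\in\mathbb C,\ x\in\Gamma,\ t\in C_r .
$$

The average over $r\in[1-2\delta,1-\delta]$ of the logarithm of the right-hand side is bounded independently of $a$. Summing over the zeros of $p_n^{\rm out}$, we find $r=r_n$ with $|p_n^{\rm out}(x)/p_n^{\rm out}(t)|\le e^{o(n)}$ for all $x\in\Gamma$ and $t\in C_r$.

The second term of (8) is consequently bounded by

$$
\exp\Big(-2n\min\big\{L(t)+\operatorname{Re}(zt):z\in E,\ t\in\textstyle\bigcup_rC_r\big\}+o(n)\Big).
$$

Let first $n\to\infty$ and then $\delta\to0$. Proposition 3.3(b) gives $\limsup e_n(E)^{1/n}\le e^{-2\gamma}$. □

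The field of values of a real matrix is symmetric about the real axis. For such sets, Theorem 3.4 can be replaced by a quadrature estimate that holds for every $n$. The estimate is a variant of known bounds for quadrature of bounded analytic functions, compare [5].

**Proposition 3.6.** *Let $\nu$ be a finite positive measure with infinite compact support in $(0,\infty)$. Let $B(\xi)=\prod_{j=1}^n(\sqrt\xi-\sqrt{\xi_j})/(\sqrt\xi+\sqrt{\xi_j})$ with $\xi_j>0$. There is an $n$-point rule $Q$, with positive weights and nodes in the interior of the convex hull of the support, such that*

$$
\Big|\int f\,d\nu-Q(f)\Big|\le4\sup|f|\int B^2\,d\nu
$$

*for all bounded analytic $f$ on $\mathbb C\setminus(-\infty,0]$.*

*Proof.* We have $2B/(1+B^2)=p/q$, where $p(\xi)=\prod_j(\xi-\xi_j)$ and $q$ is a real polynomial of degree $n$ that is positive on $(0,\infty)$. Moreover, $|p/q|\le2|B|$ on the positive axis and $|q/p|\le1$ on the negative axis.

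Let $Q_0$ be the $n$-point Gauss rule for $\sqrt\xi\,q^{-2}d\nu$, and put $Q(f)=Q_0(q^2f/\sqrt\xi)$. For $y>0$, let $\epsilon(y)$ be the error of $Q_0$ for $1/(\xi+y)$. For any polynomial $P$ of degree at most $n$, its error for $P^2/(\xi+y)$ is $P(-y)^2\epsilon(y)$. Taking for $P$ the node polynomial shows that $\epsilon(y)\ge0$. Taking $P=q$ and $P=p$ shows that the error of $Q$ for $\sqrt\xi/(\xi+y)$ is

$$
q(-y)^2\epsilon(y)\le p(-y)^2\epsilon(y)\le4\int B^2\frac{\sqrt\xi}{\xi+y}\,d\nu .
$$

Cauchy's formula for $f(\xi)/\sqrt\xi$ gives

$$
f(\xi)=\frac1\pi\int_0^\infty\frac{\sqrt\xi}{\xi+y}\,\frac{f(-y+i0)+f(-y-i0)}{2}\,\frac{dy}{\sqrt y}.
$$

Integrate the preceding bound with respect to $y$, and use this formula once more with $f=1$. □

**Theorem 3.7.** *Let $E$ be an admissible subset of the right half-plane, symmetric about the real axis, with $\kappa\ge2$. For every $n\ge1$ there is a sum (2) with $\omega_j,\tau_j>0$ and*

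$$
\max_{z\in E}|1-zs(z)|\le C\,(n\kappa)^5\rho(E)^n,
$$

*where $C$ is an absolute constant.*

*Proof.* By approximation from outside, we may assume that $E$ is smooth. By symmetry, $\operatorname{Re}z\in E$ for $z\in E$. Hence $\alpha\in E$ and $\operatorname{Re}z\ge\alpha$ on $E$. We also have $\operatorname{diam}E\ge\beta/2\ge\alpha$, so the logarithmic capacity of $E$ is at least $\beta/8$. Integrating (3) against the equilibrium measure of $E$ gives $\gamma\le\log16$.

The curve $J$ is now the imaginary axis, and

$$
T(iy)=\int\frac{2\operatorname{Re}w}{|iy-w|^2}\,d\sigma(w).
$$

Thus $\Sigma=[0,t_*]$ with $t_*\le2/\alpha$. If $x=T(iy)$, then $|y|\le\beta+\sqrt{2\beta/x}\le2\sqrt{2\beta\kappa/x}$. By Proposition 3.3(a),

$$
\lambda([t-r,t+r])\le3\sqrt{\beta\kappa r}\qquad\text{for all real }t\text{ and }r>0. \tag{9}
$$

The map $T$ takes $[0,\alpha]$ onto $[t_*,T(\alpha)]$, where $L'=-\zeta\le0$. Hence $L\le0$ on $[0,T(\alpha)]$, and $\gamma-\alpha T(\alpha)=L(T(\alpha))<0$. In particular, $[0,\gamma/\alpha]\subset\Omega$.

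Let $G$ be the Green function of $\Omega$. The harmonic function $L+\int G(\cdot,x)\,d\lambda(x)$ is the real part of an analytic function $\Theta$ that is real on the real axis. For $z\in E$, put

$$
f_z(t)=e^{-2n(zt+\Theta(t))},\qquad d\nu=2n\,e^{2n\Theta(t)}dt\quad\text{on }[0,\gamma/\alpha].
$$

Proposition 3.3(b) gives $|f_z|\le\rho^n$ in $\Omega$. Direct integration gives $|1-z\int f_z\,d\nu|\le\rho^n$.

Map $\Omega$ conformally onto $\mathbb C\setminus(-\infty,0]$, with $\Omega\cap\mathbb R$ going to $(0,\infty)$. Let $0=x_0<\dots<x_n=t_*$ divide $\Sigma$ into cells of $\lambda$-mass $1/n$. Apply Proposition 3.6 with the images of $x_1,\dots,x_n$. Then $s(z)=Q(f_z)$ is a sum (2) with positive coefficients and exponents. Since $|B|=\exp(-\sum_jG(\cdot,x_j))$ and $L\le0$, we obtain

$$
|1-zs(z)|\le\rho^n\Big(1+8n\beta\int_0^{\gamma/\alpha}e^{2V(t)}dt\Big),\qquad V(t)=n\int G(t,x)\,d\lambda(x)-\sum_{j=1}^nG(t,x_j). \tag{10}
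$$

For real $t$, the function $G(t,x)$ decreases as $x$ moves away from $t$ along the real axis. So the contribution of a cell not containing $t$ is dominated by the term for its endpoint nearer to $t$. This gives $V(t)\le0$ for $t>t_*$, and $V(t)\le n\int_IG(t,x)\,d\lambda(x)$ for $t$ in the interior of a cell $I$.

Since $\int_{\partial E}|T|\,|d\zeta|=2\pi$, some $t_2\in\partial\Omega$ has $|t_2|\le\pi/\alpha$. The domain $\Omega$ omits the outward radial ray from $t_2$. Comparison with the Green function of the complement of this ray gives

$$
G(t,x)\le\log\frac{4(|t_2|+t_*)}{|t-x|}\le\log\frac{21}{\alpha|t-x|},\qquad t,x\in\Sigma .
$$

Put $\eta=1/(9n^2\beta\kappa)$. By (9),

$$
n\int_I\log\frac{\eta}{|t-x|}\,d\lambda(x)\le\int_0^\eta\frac{dr}{\sqrt{r\eta}}=2 .
$$

Thus $V\le2+\log(189\,n^2\kappa^2)$. Inserting this and $\gamma\le\log16$ into (10) completes the proof. □

## 4 Kronecker sums in high dimensions

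Crouzeix and Palencia [8] proved that

$$
\|f(X)\|_2\le(1+\sqrt2)\max_{W(X)}|f| \tag{11}
$$

for every square matrix $X$ and every $f$ analytic near $W(X)$. There is no converse for general matrices. We show that Kronecker sums of many copies of one matrix satisfy an approximate converse.

Let $\mathcal A_m$ denote the matrix (1) with $m$ coefficients equal to $A$, and put $X_m=\mathcal A_m/m$, so that $W(X_m)=W(A)$. For a compact convex set $E$ with more than one point, fix $a,b\in E$ with $|a-b|=\operatorname{diam}E$. Let

$$
z_c=(a+b)/2,\qquad E_\delta=z_c+(1-\delta)(E-z_c),\qquad0<\delta<1 .
$$

The proof below tests $X_m$ on product states, as is customary for classical limits of spin systems [14]. The law of large numbers alone gives errors that decay only algebraically in $m$. We remove these errors by an exact inversion formula.

**Proposition 4.1.** *There is an absolute constant $C$ with the following property. Let $A$ be a non-scalar matrix, $E=W(A)$, and $1\le k\le m/C$. Then every polynomial $p$ of degree at most $k$ satisfies*

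$$
\max_{E_\delta}|p|\le2\exp\Big(\frac{Ck}{\delta}\sqrt{\frac km}\Big)\,\|p(X_m)\|_2 .
$$

*Proof.* Fix a point of $E_\delta$. After an affine change of variable, this point is $0$ and $a-b=1$. Then $W(A)$ lies in the closed unit disk, so $\|A\|_2\le2$. Choose unit vectors $u,v,w$ with

$$
u^*Au=a,\qquad v^*Av=b,\qquad(1-\delta)w^*Aw+\delta z_c=0 .
$$

For $\theta\in[-\delta/2,\delta/2]$, the matrix

$$
S_\theta=(1-\delta)ww^*+(\delta/2+\theta)uu^*+(\delta/2-\theta)vv^*
$$

is positive semidefinite with trace one. We have

$$
\operatorname{tr}(S_\theta e^{\tau A})=\phi_0(\tau)+\theta\phi_1(\tau),\qquad\phi_0=1+O(\tau^2),\quad\phi_1=\tau+O(\tau^2),
$$

with absolute constants for complex $|\tau|\le1$.

Define linear functionals $M_l$ on entire functions by

$$
\operatorname{tr}\big(S_\theta^{\otimes m}f(X_m)\big)=\sum_{l=0}^m\binom mlM_l(f)\,\theta^l .
$$

For $f(z)=e^{m\tau z}$ we have $f(X_m)=(e^{\tau A})^{\otimes m}$, and hence

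$$
M_l(e^{m\tau z})=\phi_0(\tau)^{m-l}\phi_1(\tau)^l. \tag{12}
$$

Comparing powers of $\tau$ shows that $M_l$ annihilates polynomials of degree below $l$. So $q(\theta)=\operatorname{tr}(S_\theta^{\otimes m}p(X_m))$ has degree at most $k$. It is bounded by $\|p(X_m)\|_2$ on $[-\delta/2,\delta/2]$. Bernstein's bound for the growth of a polynomial off an interval, followed by Cauchy's estimate, gives

$$
\binom ml|M_l(p)|\le r^{-l}e^{2kr/\delta}\,\|p(X_m)\|_2\qquad\text{for every }r>0. \tag{13}
$$

The function $\xi=\phi_1/\phi_0$ is a local coordinate at $\tau=0$. On a disk $|\xi|\le\xi_0$ it has an analytic inverse and $|\phi_0^{-1}|\le e^{C_0|\xi|^2}$, with absolute constants $\xi_0$ and $C_0$. Expand $\phi_0^{-m}=\sum_lc_l\xi^l$. Then $c_0=1$. If $k\le\xi_0^2m$, Cauchy's estimate on $|\xi|=\sqrt{l/m}$ gives

$$
|c_l|\le e^{C_0l}(m/l)^{l/2}\le\binom ml\Big(e^{C_0}\sqrt{k/m}\Big)^l,\qquad1\le l\le k. \tag{14}
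$$

By construction, $\sum_{l\le k}c_l\phi_0^{m-l}\phi_1^l=1+O(\tau^{k+1})$. Comparing powers of $\tau$ in (12) therefore yields

$$
p(0)=\sum_{l=0}^kc_lM_l(p).
$$

The claim follows from (13) and (14) with $r=2e^{C_0}\sqrt{k/m}$. □

Let $\varepsilon_n(\mathcal A)$ be the infimum of $\|I-\mathcal AB\|_2$ over all sums $B$ of $n$ Kronecker products $B_d\otimes\cdots\otimes B_1$. Let $\varepsilon_n^{\rm mid}(\mathcal A)$ be the infimum over the larger class of sums of $n$ products $B''\otimes B'$, where $B'$ acts on the first $\lfloor d/2\rfloor$ directions and $B''$ on the others. The infimum over operators with tensor train ranks at most $n$ lies between these two numbers.

**Theorem 4.2.** *Let $E$ be admissible.*

*(a) For every $d$ and all $A_1,\dots,A_d$ with $W(\mathcal A)\subset E$,*

$$
\varepsilon_n(\mathcal A)\le(1+\sqrt2)\,e_n(E)=\rho(E)^{n+o(n)} .
$$

*(b) Let $A$ be any matrix with $W(A)=E$. If $n\to\infty$ and $n/d\to0$, then*

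$$
\varepsilon_n(\mathcal A_d)^{1/n}\to\rho(E)\qquad\text{and}\qquad\varepsilon_n^{\rm mid}(\mathcal A_d)^{1/n}\to\rho(E).
$$

*The convergence is uniform over all such matrices, of all sizes.*

*Proof.* Part (a) follows from (2), (11) and Theorem 3.5. By scale invariance, it also gives the upper estimates in (b). It remains to bound $\varepsilon^{\rm mid}_n(\mathcal A_d)$ from below. All constants will depend only on $E$ and on a fixed $\delta\in(0,1/2)$.

Put $m=\lfloor d/2\rfloor$ and $m'=d-m$, so that

$$
X_d=\frac md\,I\otimes X_m+\frac{m'}d\,X_{m'}\otimes I .
$$

Take $z_0,\dots,z_n\in E_{2\delta}$ and $K$ from Proposition 2.1, and set

$$
x_i=z_c+\frac d{2m}(z_i-z_c),\qquad y_j=z_c+\frac d{2m'}(z_j-z_c).
$$

For large $d$ these points lie in $E_\delta$. They satisfy $(mx_i+m'y_j)/d=(z_i+z_j)/2$.

Since $1/z$ is analytic near the convex set $E$, there are $C_1$, $\vartheta<1$ and polynomials $p_k$ of degree at most $k$ with $\max_E|1/z-p_k|\le C_1\vartheta^k$. Choose an integer $h$ with $\vartheta^h<\rho(E_{2\delta})$, and put $k=hn$.

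Proposition 4.1 and the Hahn–Banach theorem provide linear functionals $\ell_i,\ell_j'$ on the two matrix spaces such that

$$
\ell_i(p(X_m))=p(x_i),\qquad\ell_j'(p(X_{m'}))=p(y_j)\qquad\text{for }\deg p\le k .
$$

Because $k/m\to0$, their norms are at most $M=e^{o(n)}$. The dual of the spectral norm is the trace norm, which is multiplicative under Kronecker products. Hence $\|\ell_j'\otimes\ell_i\|\le M^2$. Moreover,

$$
(\ell_j'\otimes\ell_i)\big(p_k(X_d)\big)=p_k\big((z_i+z_j)/2\big).
$$

Now let $B$ be a sum of $n$ products $B''\otimes B'$, and let $\varepsilon=\|I-\mathcal A_dB\|_2$. Then $\|X_d^{-1}-dB\|_2\le\varepsilon/\alpha$. By (11), $\|X_d^{-1}-p_k(X_d)\|_2\le3C_1\vartheta^k$. The matrix $Y_{ij}=(\ell_j'\otimes\ell_i)(dB)$ has rank at most $n$, so Proposition 2.1 gives

$$
\frac{\rho(E_{2\delta})^n}{(n+1)^2\beta\kappa}\le\max_{i,j}|K_{ij}-Y_{ij}|\le C_1\vartheta^{hn}+M^2\Big(3C_1\vartheta^{hn}+\frac\varepsilon\alpha\Big).
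$$

By the choice of $h$, the terms containing $\vartheta^{hn}$ are negligible against the left-hand side. Thus $\liminf\varepsilon_n^{\rm mid}(\mathcal A_d)^{1/n}\ge\rho(E_{2\delta})$. Letting $\delta\to0$ completes the proof. □

**Remark 4.3.** Some restriction on $n/d$ is necessary. If $A$ is a $2\times2$ diagonal matrix, then $\mathcal A_d$ has at most $d+1$ distinct eigenvalues, and interpolation by exponentials gives $\varepsilon_{d+1}(\mathcal A_d)=0$. Note also that part (b) concerns the inverse as an operator. For a particular right-hand side, the solution may be much easier to approximate.

## 5 Application to linear systems

We first consider right-hand sides $c=c_d\otimes\cdots\otimes c_1$. The canonical rank of a vector is the least number of such products needed to represent it as a sum.

**Corollary 5.1.** *Let $E$ be admissible and $d\ge2$. Define*

$$
r_{n,d}(E)=\sup_{\mathcal A,\,c}\ \inf_{\widetilde x}\ \frac{\|c-\mathcal A\widetilde x\|_2}{\|c\|_2}.
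$$

*Here the supremum is over all systems (1), of all sizes, with $W(\mathcal A)\subset E$ and $c$ of rank one. The infimum is over all $\widetilde x$ of canonical rank at most $n$. Then*

$$
\frac{\rho(E)^n}{(n+1)^2\kappa^2}\le r_{n,d}(E)\le(1+\sqrt2)\,e_n(E).
$$

*In particular, $r_{n,d}(E)^{1/n}\to\rho(E)$ uniformly in $d$.*

*Proof.* For the upper bound, take $\widetilde x=s(\mathcal A)c$. For the lower bound, take $A_1=A_2=\frac12\operatorname{diag}(z_0,\dots,z_n)$ with the points of Proposition 2.1. Let the other $A_\mu$ be zero matrices of size one, and let all entries of $c$ equal one. Then $\|c\|_2=n+1$ and the solution is the matrix $K$. An approximation $Y$ has residual norm at least $\alpha\|K-Y\|_2$. □

The same sums solve the projected systems of [2]. Let $\mathcal V=V_d\otimes\cdots\otimes V_1$, where each $V_\mu$ has orthonormal columns. Put $\widetilde{\mathcal A}=\mathcal V^*\mathcal A\mathcal V$, and let $r=c-\mathcal A\mathcal V\widetilde{\mathcal A}^{-1}\mathcal V^*c$ be the Galerkin residual.

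**Corollary 5.2.** *Let $E$ be admissible. There are sums $s_n$ of the form (2), depending only on $E$, with the following property. If $W(\mathcal A)\subset E$ and $c$ has rank one, then $\widetilde x=\mathcal Vs_n(\widetilde{\mathcal A})\mathcal V^*c$ has canonical rank at most $n$, and*

$$
\|c-\mathcal A\widetilde x\|_2\le\|r\|_2+\rho(E)^{n+o(n)}\|c\|_2,
$$

*uniformly in $d$, $\mathcal A$ and $\mathcal V$.*

*Proof.* The matrix $\widetilde{\mathcal A}$ is a Kronecker sum with field of values in $E$. The two residuals differ by $\mathcal A\mathcal V\widetilde{\mathcal A}^{-1}\big(I-\widetilde{\mathcal A}s_n(\widetilde{\mathcal A})\big)\mathcal V^*c$. Now use $\|\mathcal A\|_2\le2\beta$, $\|\widetilde{\mathcal A}^{-1}\|_2\le1/\alpha$, inequality (11) and Theorem 3.5. □

For rational Krylov subspaces, $\|r\|_2$ is bounded in [2, Theorem 3.2]. Under the hypotheses of Theorem 3.7, the factor $\rho(E)^{n+o(n)}$ can be replaced by $Cn^5\kappa^6\rho(E)^n$ with an absolute constant $C$.

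**Example 5.3.** Let $A=\begin{pmatrix}1&2a\\0&1\end{pmatrix}$ with $0<a<1$. For every $d$, the matrix $\mathcal A_d$ has a single eigenvalue. The field of values of $A$, however, is the disk $|z-1|\le a$. The map $z\mapsto(z-\sqrt{1-a^2})/(z+\sqrt{1-a^2})$ takes $D$ to an annulus, and Theorem 4.2 gives

$$
\varepsilon_n(\mathcal A_d)^{1/n}\longrightarrow\Big(\frac{a}{1+\sqrt{1-a^2}}\Big)^2\qquad(n\to\infty,\ n/d\to0).
$$

This rate tends to one as $a\to1$, although the spectrum does not move.

## 6 Conclusions

On every compact convex set that avoids the origin, exponential sums approximate $1/z$ at exactly the rate permitted by the singular values of Cauchy matrices. In the worst case over systems with a prescribed enclosure of the field of values, the passage from two directions to any number therefore leaves the asymptotic rank unchanged. For Kronecker sums of copies of one matrix, and ranks $n\to\infty$ with $n=o(d)$, the field of values gives the exact rate for the inverse of each individual sum, and tensor trains do not improve on it.

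For sets without symmetry, our upper bound is asymptotic. We have not proved a counterpart of Theorem 3.7 for them, nor studied the numerical computation of the exponents.
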